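\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the error bounds and the exact penalty\\ for rank constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi and Pan characterized, by a calmness condition, when the sum of the trailing singular values bounds the distance to a rank constrained feasible set. They verified the bound for norm balls, density matrices and correlation matrices, and deduced that this sum is an exact penalty. We give a short, elementary proof of these results at full strength. The main simplification is a single estimate, with no case analysis, that handles density and correlation matrices together. For $n\times n$ correlation matrices it also lowers the constant from $1+2n$ to $\sqrt{2n}$. No constant below $\sqrt{2n-2}$ is valid for all ranks.

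\medskip\noindent
{\bf AMS Subject Classifications: 90C26, 90C22}
\end{abstract}

\section{Introduction}

Let $\mathbb{X}$ be either $\mathbb{R}^{n_1\times n_2}$, with $n=\min(n_1,n_2)$, or the space $\mathbb{H}^n$ of Hermitian matrices of order $n$. We use the trace inner product and the Frobenius norm. Fix an integer $1\le\kappa\le n$, a compact set $\Omega\subseteq\mathbb{X}$ and a continuous function $f\!:\mathbb{X}\to\mathbb{R}$, and consider
\begin{equation}\label{prob}
 \min\big\{f(X)\mid {\rm rank}(X)\le\kappa,\ X\in\Omega\big\}.
\end{equation}
The feasible set $\F$ is assumed nonempty, and $\F^*$ denotes the solution set. The set $\Omega$ need not be convex. The associated penalty problem is
\begin{equation}\label{penalty}
 \min_{X\in\Omega}\big\{f(X)+\rho\,p(X)\big\},\qquad p(X):=\sum_{i=\kappa+1}^n\sigma_i(X).
\end{equation}

Gao and Sun \cite{GS} used this penalty to calibrate low rank correlation matrices. The main result of Bi and Pan \cite{BP} explains when it is exact, and has three parts.
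\begin{itemize}
\item[(i)] An error bound ${\rm dist}(\cdot,\F)\le c\,p$ holds on $\Omega$ if and only if a perturbation of $\F$ is calm \cite[Theorem 2.1]{BP}.
\item[(ii)] The bound holds, with explicit constants, for balls, density matrices and correlation matrices \cite[Propositions 2.1--2.3]{BP}.
\item[(iii)] If the bound holds and $f$ is $L$-Lipschitz on $\Omega$, then \eqref{penalty} is globally and locally exact for $\rho>cL$ \cite[Theorem 3.1]{BP}.
\end{itemize}
Qian, Pan and Liu \cite{QPL} later gave criteria for the calmness that apply to more sets $\Omega$. These rest on limiting normal cones and the Mordukhovich criterion, and assert the existence of a constant without specifying it. Error bounds for other rank constrained systems can be found in \cite{CSZ,QPBQ}.

In this paper we prove (i)--(iii) using only compactness and basic linear algebra. The hardest step in \cite{BP} concerns correlation matrices. There one truncates the eigenvalue decomposition and restores the unit diagonal by rescaling, a classical construction known as modified principal component analysis (see \cite{PG,RJ}). The analysis in \cite{BP} divides by the diagonal entries of the truncated matrix. As these may be small or zero, it splits into three cases. We keep the construction but estimate in the opposite direction, \emph{writing the truncated matrix as a contraction of the feasible one}. No denominator then occurs, and the same computation covers density matrices.

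This estimate, Proposition \ref{prop-block}, is the new ingredient. The other savings come from standard devices. In (i), one convergent subsequence replaces the subregularity lemma, the finite covering and the two cases of \cite{BP}. In (iii), both assertions follow from one inequality, as in Clarke's exact penalization principle \cite[Proposition 2.4.3]{Clarke}.

We shall use the following notation.
\begin{itemize}
\item $d(X):={\rm dist}(X,\F)$, $\mathbb{B}$ is the closed unit ball of $\mathbb{X}$, and $\Pi_{\mathcal S}(X)$ is any point of a closed set $\mathcal S$ nearest to $X$. The positive semidefinite cone is $\mathbb{H}^n_+$, and $A^{\mathsf H}$ is the conjugate transpose of $A$.

\item The singular values $\sigma_1(X)\ge\cdots\ge\sigma_n(X)$ are continuous in $X$. Hence $p$ is continuous and $\F=\{X\in\Omega\mid p(X)=0\}$ is compact.

\item Given a singular value decomposition $X=\sum_{i=1}^n\sigma_i(X)u_iv_i^{\mathsf H}$, we put
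\[
 P:=\sum_{i=1}^{\kappa}\sigma_i(X)u_iv_i^{\mathsf H},\qquad R:=X-P.
\]
If $X\in\mathbb{H}^n_+$ we take $v_i=u_i$, so that $P,R\in\mathbb{H}^n_+$. In all cases $\langle P,R\rangle=0$ and $\|R\|_F\le p(X)$.
\end{itemize}

\section{Lipschitzian type error bounds}

Following \cite{BP}, perturb the feasible set by setting
\[
 \Gamma(\omega):=\{X\in\Omega\mid p(X)=\omega\}\quad{\rm for}\ \omega\in\mathbb{R},
\]
so that $\Gamma(0)=\F$. The multifunction $\Gamma$ is \emph{calm} at $0$ for $\overline X\in\F$ if there are $\alpha\ge0$ and neighborhoods $\mathcal U$ of $0$ and $\mathcal V$ of $\overline X$ such that
\begin{equation}\label{calm}
 \Gamma(\omega)\cap\mathcal V\subseteq\F+\alpha|\omega|\,\mathbb{B}\quad{\rm for\ all}\ \omega\in\mathcal U.
\end{equation}

\subsection{Local error bounds}

As in \cite{BP}, a bound is called local if it holds on $\Omega$ and global if it holds on $\mathbb{X}$.

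\begin{theorem}\label{thm-calm}
$\Gamma$ is calm at $0$ for every point of $\F$ if and only if, for some $c>0$,
\begin{equation}\label{eb}
 d(X)\le c\,p(X)\quad{\rm for\ all}\ X\in\Omega.
\end{equation}
\end{theorem}
\begin{proof}
``$\Longleftarrow$''. Inequality \eqref{eb} says that $\Gamma(\omega)\subseteq\F+c|\omega|\mathbb{B}$ for all $\omega\in\mathbb{R}$, which implies \eqref{calm}.

``$\Longrightarrow$''. If no $c$ works, choose $X^k\in\Omega$ with $d(X^k)>k\,p(X^k)$ for $k=1,2,\ldots$. Since $d$ is bounded on $\Omega$, we have $p(X^k)\to0$, so a subsequence of $\{X^k\}$ converges to some $\overline X\in\F$. As $X^k\in\Gamma(p(X^k))$, inclusion \eqref{calm} at $\overline X$ gives $d(X^k)\le\alpha\,p(X^k)$ for all large $k$ in this subsequence. This is a contradiction once $k\ge\alpha$.
\end{proof}

We now verify \eqref{eb} for the three classes of sets. Expanding $X-Y=R+(P-Y)$ and using $\langle P,R\rangle=0$, we obtain
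\begin{equation}\label{pyth}
 \|X-Y\|_F^2\le\|R\|_F^2+\|P-Y\|_F^2\quad{\rm whenever}\ \langle R,Y\rangle\ge0.
\end{equation}
It is therefore enough to find such a $Y\in\F$ close to $P$.

\medskip
{\bf (1) Problems over a ball.} Let $\gamma>0$, and let $\tn{\cdot}$ be a norm on $\mathbb{R}^{n_1\times n_2}$ with $c_l\|\cdot\|_F\le\tn{\cdot}\le c_u\|\cdot\|_F$, where $c_l,c_u>0$. We use the same feasible point as \cite{BP}.

\begin{proposition}\label{prop-ball}
If $\Omega=\{X\mid\tn{X}\le\gamma\}$, then $d(X)\le c\|R\|_F\le c\,p(X)$ on $\Omega$ with $c=\sqrt{1+c_u^2/c_l^2}$. For a unitarily invariant norm one may take $c=1$.
\end{proposition}
\begin{proof}
The matrix $Y:=\gamma P/\max(\gamma,\tn{P})$ lies in $\F$, is orthogonal to $R$, and satisfies
\[
 c_l\|P-Y\|_F\le\tn{P-Y}=\max(\tn{P}-\gamma,0)\le\tn{R}\le c_u\|R\|_F.
\]
Now apply \eqref{pyth}. For a unitarily invariant norm, $P-R$ lies in $\Omega$, since it has the same singular values as $X=P+R$. So does the midpoint $P$, and hence $d(X)\le\|R\|_F$.
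\end{proof}

{\bf (2) Density and correlation matrix problems.} Partition $\{1,\ldots,n\}$ into $m$ nonempty groups, write $X_{ij}$ $(1\le i,j\le m)$ for the corresponding blocks of $X$, and let
\begin{equation}\label{block}
 \Omega=\big\{X\in\mathbb{H}^n_+\mid {\rm tr}(X_{jj})=1\ {\rm for}\ j=1,\ldots,m\big\}.
\end{equation}
This is the set of density matrices when $m=1$, and of correlation matrices when $m=n$.

\begin{proposition}\label{prop-block}
For $\Omega$ as in \eqref{block} and every $X\in\Omega$,
\begin{equation}\label{eb-block}
 d(X)^2\le\|R\|_F^2+(2m-1)\,p(X)^2.
\end{equation}
In particular, \eqref{eb} holds with $c=\sqrt{2m}$.
\end{proposition}
\begin{proof}
Factor $P=AA^{\mathsf H}$ with $A$ of size $n\times\kappa$. Write the $j$th block of rows of $A$ as $a_jB_j$, where $a_j\ge0$ and $\|B_j\|_F=1$ (for a zero block, any such $B_j$ will do). Stack the $B_j$ into a matrix $B$ and put $Y:=BB^{\mathsf H}$. Then
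\[
 Y\in\F,\qquad P_{ij}=a_ia_jY_{ij},\qquad \|Y_{ij}\|_F=\|B_iB_j^{\mathsf H}\|_F\le1.
\]
The numbers $r_j:=1-a_j^2={\rm tr}(R_{jj})$ are nonnegative and have sum ${\rm tr}(R)=p(X)$. Since $\min(a_i^2,a_j^2)\le a_ia_j\le1$,
\[
 \|P_{ij}-Y_{ij}\|_F\le1-a_ia_j\le\max(r_i,r_j).
\]
Squaring and summing over the blocks gives
\[
 \|P-Y\|_F^2\le\sum_jr_j^2+\sum_{i\ne j}(r_i^2+r_j^2)=(2m-1)\sum_jr_j^2\le(2m-1)\,p(X)^2.
\]
Finally $\langle R,Y\rangle\ge0$, both matrices being positive semidefinite, so \eqref{pyth} yields \eqref{eb-block}.
\end{proof}

For $m=1$, inequality \eqref{eb-block} is exactly the bound of \cite[Proposition 2.2]{BP}. For $m=n$, it gives \cite[Proposition 2.3]{BP} with $\sqrt{2n}$ in place of $1+2n$. The proof also applies to real symmetric matrices, with $A$ and $B$ real.

\begin{remark}\label{rem-sharp}\rm
For correlation matrices, the order $\sqrt n$ is optimal for each fixed $\kappa$. Let $\kappa<n$ and $q=\lfloor(n-1)/\kappa\rfloor$. Take $X$ block diagonal, with $\kappa$ all-ones blocks of order at least $q$ followed by the $1\times1$ block $[1]$. Then $p(X)=1$. For $1\le s\le q$, let $J_s$ consist of the index $n$ and the $s$th index of each of the first $\kappa$ blocks.

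The principal submatrix of $X$ on $J_s$ is $I_{\kappa+1}$, while that of any $Y\in\F$ is singular with unit diagonal. Their difference has an eigenvalue $1$, and its other $\kappa$ eigenvalues sum to $-1$. Its squared Frobenius norm is thus at least $1+1/\kappa$. These $q$ submatrices share only the entry $(n,n)$, where $X-Y$ vanishes. Hence every constant in \eqref{eb} satisfies
\[
 c\ge\sqrt{q(1+1/\kappa)}.
\]
For $\kappa=1$, the best constant therefore lies between $\sqrt{2n-2}$ and $\sqrt{2n}$.
\end{remark}

\subsection{Global error bounds}

This subsection is not needed for (i)--(iii). It records how the remaining bounds \cite[Theorems 2.2--2.4]{BP} follow from \eqref{eb}, essentially as in that paper. We use Mirsky's inequality \cite{Mirsky}, namely $\sum_i(\sigma_i(X)-\sigma_i(Z))^2\le\|X-Z\|_F^2$ for all $X,Z\in\mathbb{X}$. By the Cauchy--Schwarz inequality, it implies that $p$ is $\sqrt n$-Lipschitz.

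\begin{theorem}\label{thm-global}
If \eqref{eb} holds, then $d(X)\le(1+c\sqrt n)\,{\rm dist}(X,\Omega)+c\,p(X)$ for all $X\in\mathbb{X}$.
\end{theorem}
\begin{proof}
With $Z=\Pi_\Omega(X)$, we have $d(X)\le\|X-Z\|_F+c\,p(Z)$ and $p(Z)\le p(X)+\sqrt n\,\|X-Z\|_F$.
\end{proof}

\begin{remark}\rm
Let $f$ be smooth and convex, let $X^*\in\F^*$, and suppose that for some $\vartheta>0$,
\[
 \vartheta\|Y-X^*\|_F^2\le f(Y)-f(X^*)-\langle\nabla f(X^*),Y-X^*\rangle\quad{\rm for\ all}\ Y\in\F.
\]
By convexity the right side is at most $\langle\nabla f(Y)-\nabla f(X^*),Y-X^*\rangle$, so $\vartheta\|Y-X^*\|_F\le\|\nabla f(Y)-\nabla f(X^*)\|_F$. Taking $Y=\Pi_\F(X)$ gives
\[
 {\rm dist}(X,\F^*)\le d(X)+\vartheta^{-1}\|\nabla f(\Pi_\F(X))-\nabla f(X^*)\|_F.
\]
Estimating $d(X)$ by \eqref{eb} or by Theorem \ref{thm-global} yields the local and global bounds of \cite{BP} for the solution set.
\end{remark}

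\section{Application of local error bounds: exact penalty}

By Theorem \ref{thm-calm}, the hypothesis \eqref{eb} below is equivalent to the calmness assumed in \cite[Theorem 3.1]{BP}.

\begin{theorem}\label{thm-penalty}
Suppose that \eqref{eb} holds, that $f$ is $L$-Lipschitz on $\Omega$, and that $\rho>cL$.
\begin{description}
\item[(a)] Problems \eqref{prob} and \eqref{penalty} have the same global minimizers.
\item[(b)] A point $\overline X\in\F$ is a local minimizer of \eqref{prob} if and only if it is one of \eqref{penalty}.
\end{description}
\end{theorem}
\begin{proof}
Put $\varphi:=f+\rho p$, which equals $f$ on $\F$. For $X\in\Omega$ and $Y=\Pi_\F(X)$,
\begin{equation}\label{descent}
 \varphi(Y)=f(Y)\le f(X)+L\,d(X)\le\varphi(X)-(\rho-cL)\,p(X).
\end{equation}
(a) By \eqref{descent}, every point of $\Omega\setminus\F$ has a strictly larger value of $\varphi$ than some point of $\F$. Thus $\varphi$ has the same minimizers on $\Omega$ as on $\F$.

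\noindent
(b) Let $\overline X$ be a local minimizer of \eqref{prob}. Since $\|Y-\overline X\|_F\le d(X)+\|X-\overline X\|_F\le2\|X-\overline X\|_F$, we have $\varphi(\overline X)\le\varphi(Y)\le\varphi(X)$ for all $X\in\Omega$ near $\overline X$. The converse follows by restricting $\varphi$ to $\F$.
\end{proof}

For correlation matrices, the penalty is therefore exact as soon as $\rho>\sqrt{2n}\,L$, compared with $\rho>(1+2n)L$ in \cite{BP}. As in \cite[Proposition 2.3]{BP}, $\Omega$ is here the set of all correlation matrices, without the additional entrywise constraints allowed in \cite{GS}.

\begin{remark}\rm
For $L>0$, the function $f=-Ld$ is $L$-Lipschitz and vanishes on $\F$. If (a) holds for this $f$ and some $\rho$, then $\rho p-Ld\ge0$ on $\Omega$, which is \eqref{eb} with $c=\rho/L$. By Remark \ref{rem-sharp}, for correlation matrices with $\kappa=1$, no threshold below $\sqrt{2n-2}\,L$ works for all $L$-Lipschitz objectives.
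\end{remark}

\section{Conclusions}

The calmness characterization, the three explicit error bounds and the exact penalty theorem of Bi and Pan follow from a subsequence argument, the inequality \eqref{pyth} with two choices of $Y$, and the inequality \eqref{descent}. Viewing the truncated matrix as a contraction of a feasible matrix removes the case analysis for correlation matrices, includes density matrices in the same proof, and gives a penalty threshold of optimal order in $n$ for fixed rank. The multi-stage algorithm of \cite[Section 3.2]{BP} is a separate application, which we have not revisited.

\begin{thebibliography}{9}

\bibitem{BP}
S.~Bi and S.~Pan, Error bounds for rank constrained optimization problems and applications, \emph{Operations Research Letters} 44 (2016), 336--341. Statement numbers refer to arXiv:1603.07070.

\bibitem{CSZ}
R.~Chen, D.~Sun and L.~Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709.

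\bibitem{Clarke}
F.~H.~Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{GS}
Y.~Gao and D.~Sun, A majorized penalty approach for calibrating rank constrained correlation matrix problems, technical report, National University of Singapore, 2010.

\bibitem{Mirsky}
L.~Mirsky, Symmetric gauge functions and unitarily invariant norms, \emph{Quarterly Journal of Mathematics} 11 (1960), 50--59.

\bibitem{PG}
R.~Pietersz and P.~J.~F.~Groenen, Rank reduction of correlation matrices by majorization, Econometric Institute Report EI 2004-11, Erasmus University Rotterdam, 2004.

\bibitem{QPBQ}
Y.~Qian, S.~Pan, S.~Bi and H.~Qi, Error bounds for rank-one DNN reformulation of QAP and DC exact penalty approach, arXiv:2403.11210.

\bibitem{QPL}
Y.~Qian, S.~Pan and Y.~Liu, Calmness of partial perturbation to composite rank constraint systems and its applications, arXiv:2102.10373.

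\bibitem{RJ}
R.~Rebonato and P.~J\"ackel, The most general methodology for creating a valid correlation matrix for risk management and option pricing purposes, \emph{Journal of Risk} 2 (2000), 17--27.

\end{thebibliography}

\end{document}
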